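# One Ranking for Every Position Bias: Envy-Freeness without an Examination Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Impact-based fair ranking divides the positions of a ranking among items so that no item envies another. Its guarantees are relative to an examination function, which says how much attention each position receives and which a platform can only estimate. We ask what can be guaranteed without knowing this function. We show that a polynomial-size linear program, whose only input is the relevance table, yields one policy that is *exactly envy-free under every nonincreasing examination function*. Its Nash Social Welfare is within a factor 9 of optimal at every top-$K$ cutoff simultaneously. More generally, we determine the worst-case cost of such universal fairness for each examination function, up to absolute constants, and the same policy attains all of these bounds. The cost is constant for DCG and geometric examination, $\Theta(\log\log K)$ for inverse rank, and $\Theta(\log K/\log\log K)$ in the worst case. In some markets, every single item must lose this last factor. Finally, even a policy that ignores fairness must lose almost as much Nash Social Welfare in the worst case if it does not know the examination function.

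## 1 Introduction

A ranking platform decides which products, articles or job candidates are seen, and by whom. Early work on fairness to these items tied exposure to merit through a link function [3, 20]. Saito and Joachims [19] objected that the choice of this function is arbitrary. They replaced it with three axioms from fair division: envy-freeness, dominance over uniform ranking, and Pareto optimality. They then proposed to rank by maximizing the Nash Social Welfare (NSW).

One function remains in their framework. Both the axioms and the NSW policy depend on the *examination function*, the probability that a user looks at each position. This function has to be estimated [1], and it changes when a page is redesigned or a list is truncated. As we will see, the NSW policy for one examination function can leave an item with no impact under another. Can this function be removed as well?

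We call a policy *universally envy-free* if it is envy-free under all nonincreasing examination functions. Uniformly random ranking has this property, so the question is how efficient such a policy can be. The difficulty is that the prefixes of a ranking are nested. An item cannot hand back its place in a user's top 5 when the top 50 is divided, and it cannot appear twice for that user.

We answer the question up to absolute constants. To each examination function $e$ we attach an explicit number $\Lambda(e)$. One universally envy-free policy, computable in polynomial time, loses a factor of at most $30\Lambda(e)$ in NSW under every $e$ (Theorem 3). Conversely, for each $e$ there is a market in which every universally envy-free policy loses $\Lambda(e)/22$ (Theorem 4). The upper bound comes from a market with one currency for each depth of the ranking, in which items may re-spend their old currencies as the ranking gets deeper. Optimal purchases in this market turn out to be nested, so they form a ranking.

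## 2 Related Work

**Fair Ranking and Position Bias.** The closest work is that of Saito and Joachims [19]. Their policy satisfies the axioms exactly when only the first position is examined. For longer rankings, they use a result of Kroer and Peysakhovich [15] to obtain approximate fairness when every item has many near-duplicates. Our fairness guarantee is exact and needs no such assumption, at the price of approximate efficiency. Fairness at every prefix has been required for group quotas [5] and under uncertain merit [18, 21], and Heuss et al. [12] study exposure fairness when exposure is only partly known. These works do not consider envy across personalized rankings or the NSW.

**Fair Division.** Equal budgets at common prices are the classical route to envy-freeness [13, 24]. For a *known* examination function, an envy-free and Pareto optimal policy exists by the theorem of Cole and Tao [6]. In matching markets, finding such an allocation is PPAD-hard, and maximizing the NSW gives envy-freeness within a factor 2 [23]. Bogomolnaia and Moulin [4] require envy-freeness for all utilities consistent with an ordinal preference, in a setting where each agent receives one object. Temporal fair division [7] requires fairness at every prefix of a sequence of indivisible goods, with no cap on an agent's holdings across rounds. We know of no earlier efficiency guarantee for rankings that are envy-free under all examination functions.

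Our proofs borrow several general ideas: the price-setting player of Debreu [8], the lattice arguments of Topkis [22], geometric checkpoints from incremental approximation [16], and proportional fairness as a measure of efficiency [9, 14]. Theorem 4 is inspired by the comparison of round-robin with shortest-job-first scheduling [17], and Theorem 6 uses a high-dimensional grid in the manner of Behrend [2].

## 3 An Axiomatic Approach to Unknown Position Bias

A market consists of $m$ users, $n\ge2$ items, and relevances $r(u,i)\ge0$. We write $r_i=(r(u,i))_u$ and assume $\mathit{Merit}_i:=\|r_i\|_1>0$. A policy $\pi$ gives each user $u$ a doubly stochastic matrix, whose entry $X_{u,i,k}$ is the probability that item $i$ is placed at position $k$. By the Birkhoff–von Neumann theorem, every such matrix is realized by a distribution over rankings.

### 3.1 Impact at Every Cutoff

An *examination function* is a nonincreasing sequence $e(1),e(2),\ldots\ge0$, shared by all users. Its *length* $K\le n$ is the last position at which it is positive. Scaling $e$ affects none of our comparisons, so we take $e(1)=1$ unless stated otherwise. As in [19], the impact on item $i$ is

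$$\mathit{Imp}^e_i(\pi):=\sum_{u,k}e(k)\,r(u,i)\,X_{u,i,k}.$$

Let $Y_i^k:=(\sum_{l\le k}X_{u,i,l})_u$ be the vector of probabilities that $i$ appears in each user's top $k$. A family of vectors arises in this way exactly when

$$0\le Y_i^1\le\dots\le Y_i^n=\mathbf 1,\qquad \sum_iY_i^k=k\mathbf 1. \tag{1}$$

Vector inequalities are coordinatewise throughout. With $g_i(k):=r_i\cdot Y_i^k$ and $w_k:=e(k)-e(k+1)\ge0$, we have

$$\mathit{Imp}^e_i(\pi)=\sum_kw_k\,g_i(k). \tag{2}$$

### 3.2 Fairness and Efficiency

**Definition (Universal Envy-Freeness).** A policy is *universally envy-free* if, under every examination function, no item would gain impact by taking another item's positions. By (2), this is equivalent to

$$r_i\cdot Y_i^k\ \ge\ r_i\cdot Y_j^k\qquad\text{for all } i,j,k. \tag{3}$$

Averaging (3) over $j$ gives

$$g_i(k)\ge k\,\mathit{Merit}_i/n. \tag{4}$$

Thus every item does at least as well as under uniform ranking, for every $e$. (The dominance axiom of [19] also asks for one strict improvement. We omit this clause, since it cannot be met when all items are identical.)

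**Definition (Loss).** Let $\mathit{NSW}_e(\pi):=(\prod_i\mathit{Imp}_i^e(\pi))^{1/n}$. The *loss* of $\pi$ under $e$ is

$$\mathit{Loss}_e(\pi):=\max_{\pi'}\mathit{NSW}_e(\pi')/\mathit{NSW}_e(\pi).$$

The competing policy $\pi'$ may depend on $e$ and need not be fair. If the loss is $c$, then no policy multiplies every item's impact by more than $c$.

### 3.3 Pareto Optimality Conflicts with Universal Fairness

We first illustrate how the NSW policy depends on $e$. Take two users and three items with $r_1=(1,0)$, $r_2=(0,1)$ and $r_3=(1,1)$. Under $e(k)=1/k$ the impacts sum to at most 3. The NSW is therefore maximized by giving each item impact 1, which forces item 3 into second place for both users. Item 3 envies the others as soon as the true $e(2)$ is below $1/2$. If users examine only the first position, it receives nothing.

No other Pareto optimal rule avoids this dependence.

**Proposition 1.** *Let $r_1=r_2=(1,1)$ and $r_3=(3,2)$. No universally envy-free policy is Pareto optimal under any $e$ with $e(1)>e(2)>e(3)$.*

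The conflict grows with the size of the market.

**Theorem 2.** *For infinitely many $n$ there are a market with $n$ items, an examination function $e$, and a policy $\pi'$ such that every universally envy-free $\pi$ satisfies*

$$\frac{\mathit{Imp}^e_i(\pi')}{\mathit{Imp}^e_i(\pi)}=\Omega\!\left(\frac{\log n}{\log\log n}\right)\qquad\text{for every item } i.$$

All proofs are in the appendix.

## 4 Computing Rankings with Universal Fairness Guarantees

We now show that Theorem 2 is the worst that can happen. Let

$$A_i:=\{(4/3)^l\,\mathit{Merit}_i/n:\ l=0,1,\dots,\lfloor\log_{4/3}n\rfloor\}.$$

Consider the following linear feasibility program. Its variables are the vectors $Y_i^k$, vectors $P^k,\Gamma_i^k\in\mathbb R_+^m$, and numbers $\beta_{ik}$, for $i,k\in[n]$.

$$
\begin{aligned}
&Y\text{ satisfies (1) and (3)},\\
&\beta_{ik}\,r_i\le P^k+\Gamma_i^k,\qquad \|P^k\|_1\le 6n/k,\qquad \|\Gamma_i^k\|_1\le3,\\
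&\beta_{ik}\ge\frac98\cdot\frac{2a-r_i\cdot Y_i^k}{a^2}\qquad\text{for all }a\in A_i .
\end{aligned}\tag{LP}
$$

The last line is a linear surrogate for $\beta_{ik}\ge1/g_i(k)$. The vector $P^k$ prices a place in each user's top $k$, and $\Gamma_i^k$ bounds the surplus that item $i$ could obtain at these prices. No examination function appears in the program.

To state the guarantee, define the total and average exposure down to a real depth $x>0$:

$$E(x):=\int_0^xe(\lceil y\rceil)\,dy=\sum_kw_k\min(k,x),\qquad \bar e(x):=E(x)/x.$$

For $j=0,\dots,J:=\lfloor\log_2E(K)\rfloor$, let $\kappa_j\in[1,K]$ be the depth at which $E(\kappa_j)=2^j$. For $G\ge1$, let $D_j(G)$ be the largest $x$ with $\bar e(x)=\bar e(\kappa_j)/G$. The function $\bar e$ is continuous, equals 1 on an initial interval, and then decreases strictly to 0. Hence $D_j$ is continuous, increasing and unbounded. Define

$$S(G):=\sum_{j=0}^J\frac{\kappa_j}{D_j(G)},\qquad \Lambda(e):=\min\{G\ge1:\ S(G)\le1\}.$$

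Intuitively, $\kappa_j$ items that could share the top $\kappa_j$ positions lose a factor $G$ when they are spread over the top $D_j(G)$. They then occupy a fraction $\kappa_j/D_j(G)$ of those positions. The number $\Lambda(e)$ is the smallest loss at which all these fractions fit together.

**Theorem 3.** *The program (LP) is feasible in every market, so for rational relevances a solution $\pi$ can be found in polynomial time. Every solution is universally envy-free. Moreover, for every examination function $e$ and every policy $\pi'$,*

$$\frac1n\sum_i\frac{\mathit{Imp}^e_i(\pi')}{\mathit{Imp}^e_i(\pi)}\le30\,\Lambda(e).$$

*For $e(k)=\mathbb I\{k\le K\}$ the right side can be replaced by 9. By the AM–GM inequality, the same bounds hold for $\mathit{Loss}_e(\pi)$.*

The main difficulty is feasibility. We place checkpoints at geometrically growing depths, and at each checkpoint every item receives one unit of a new currency. The item then chooses its whole prefix afresh, using all the currencies received so far. All items face the same menu, so there is no envy. Lemma A.1 shows that a new currency never forces an item to reduce its holding at any user. Old currency may, however, be redirected to users where it causes excess demand. Lemma A.2 prevents this by letting the prices in each currency anticipate all later checkpoints.

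## 5 The Cost of Not Knowing the Examination Function

### 5.1 Can another policy do better for a particular examination function?

In the worst case over markets, it can gain only a constant factor. This holds even if the policy is designed for $e$, as long as it remains universally envy-free.

**Theorem 4.** *For every examination function $e$ there is a market with binary relevances in which every universally envy-free policy has $\mathit{Loss}_e\ge\Lambda(e)/22$.*

### 5.2 How large is the cost for common examination functions?

**Proposition 5.** *The following bounds hold, with asymptotics as $K\to\infty$.*

| Examination model | $e(k)$ for $k\le K$ | $\Lambda(e)$ |
|---|---|---|
| Top-$K$ | $1$ | at most 2 |
| Geometric | $\gamma^{k-1}$, any $0<\gamma<1$ | at most 4 |
| DCG | $1/\log_2(k+1)$ | $\Theta(1)$ |
| Inverse rank | $1/k$ | $\Theta(\log\log K)$ |
| Power law | $k^{-\gamma}$, fixed $0<\gamma<1$ | $\Theta((\log K)^\gamma)$ |
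| Worst case | any of length at most $K$ | $\Theta(\log K/\log\log K)$ |

The cost is not monotone in the strength of the position bias. It is bounded for both flat and steep curves, and it is unbounded for curves in between.

### 5.3 Would giving up fairness help?

In the worst case over examination functions, it helps very little.

**Theorem 6.** *For infinitely many $n$ there is a market with $n$ items in which every policy $\pi$, fair or not, satisfies*

$$\sup_e\mathit{Loss}_e(\pi)\ge\frac{\log n}{2^{O(\sqrt{\log\log n})}}=(\log n)^{1-o(1)}.$$

## 6 Conclusion

Exact impact-based fairness does not require an estimate of position bias. One efficiently computable policy is envy-free under all examination functions, and its worst-case loss under each of them is optimal among such policies up to an absolute constant. We have not optimized the constants or evaluated the policy empirically. It remains open to find the best constant for top-$K$ cutoffs, and to decide whether Theorem 6 can be raised to $\Omega(\log n/\log\log n)$.

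## Appendix A: A Market with One Currency per Depth

Given price vectors $p^0,\dots,p^{T-1}\in\mathbb R_+^m$, define the menus

$$M_t:=\{b^0+\dots+b^t:\ b^l\ge0,\ p^l\cdot b^l\le1\text{ for all }l\le t\}\cap[0,1]^m.$$

**Lemma A.1 (Nested demand).** *For every $r\in\mathbb R^m$ there is a chain $y^0\le\dots\le y^{T-1}$ in which each $y^t$ maximizes $r\cdot y$ over $M_t$.*

*Proof.* By linear programming duality,

$$\varphi_t(r):=\max_{y\in M_t}r\cdot y=\min_{\mu_0,\dots,\mu_t\ge0}\ \sum_{l\le t}\mu_l+\sum_u\Big(r_u-\min_{l\le t}\mu_lp^l_u\Big)_+ .$$

We claim that $\varphi_t-\varphi_{t-1}$ is nondecreasing. Let $r\le r'$, let $\mu$ be optimal for $\varphi_t(r')$, and let $\nu$ be optimal for $\varphi_{t-1}(r)$. For $l<t$ set $\mu'_l=\min(\mu_l,\nu_l)$ and $\nu'_l=\max(\mu_l,\nu_l)$, and set $\mu'_t=\mu_t$. This preserves the sum of all multipliers.

Fix $u$, and put $a=\min_{l\le t}\mu_lp_u^l$ and $b=\min_{l<t}\nu_lp^l_u$. The corresponding minimum equals $\min(a,b)$ for $\mu'$ and is at least $\max(a,b)$ for $\nu'$. Moreover,

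$$(r_u-\min(a,b))_++(r'_u-\max(a,b))_+\le(r'_u-a)_++(r_u-b)_+ .$$

This is an equality if $a\ge b$. If $a<b$, it holds because $(x-a)_+-(x-b)_+$ is nondecreasing in $x$. Using $\mu'$ for $\varphi_t(r)$ and $\nu'$ for $\varphi_{t-1}(r')$, we get

$$\varphi_t(r)+\varphi_{t-1}(r')\le\varphi_t(r')+\varphi_{t-1}(r),$$

which proves the claim.

For $r$ outside finitely many hyperplanes, each polytope $M_t$ has the unique maximizer $\nabla\varphi_t(r)$. By the claim, these gradients form a chain. For any other $r$, approximate it by such vectors and take a convergent subsequence of their chains. ∎

Now let $T=\lceil\log_4n\rceil$ and $s_t=n4^{t-T}$, so that $s_0\le1$ and $s_T=n$.

**Lemma A.2 (Simultaneous clearing).** *There are chains $0\le y_i^0\le\dots\le y_i^T=\mathbf 1$ and prices $p^0,\dots,p^T\ge0$ such that, for all $t,i,j$:*

1. *$\sum_iy_i^t\le s_t\mathbf 1$;*
2. *$r_i\cdot y_i^t\ge r_i\cdot y_j^t$;*
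3. *$\|p^t\|_1\le4n/s_t$, and $r_i\cdot z\le(r_i\cdot y_i^t)(1+p^t\cdot z)$ for all $z\in[0,1]^m$.*

*Proof.* For $t=T$ take $p^T=0$. Given probability vectors $\lambda=(\lambda^0,\dots,\lambda^{T-1})$ on the users, set

$$p^t:=\sum_{\tau=t}^{T-1}2^{\tau-t+1}\frac n{s_\tau}\lambda^\tau\qquad(t<T).$$

Then $\|p^t\|_1\le(2n/s_t)\sum_{d\ge0}2^{-d}=4n/s_t$. Also, every $y=\sum_{t\le\tau}b^t\in M_\tau$ satisfies

$$\lambda^\tau\cdot y\le\sum_{t\le\tau}2^{-(\tau-t+1)}\frac{s_\tau}n\le\frac{s_\tau}n. \tag{5}$$

Let $C_i(\lambda)$ be the set of chains that are optimal for $r_i$ in the sense of Lemma A.1. It is nonempty, convex and compact.

We check that its graph is closed. Suppose that $\lambda^{(h)}\to\lambda$ and that chains in $C_i(\lambda^{(h)})$ converge. The summands $b^l$ lie in $[0,1]^m$, so by compactness the limit chain is feasible for $\lambda$. Any competitor $\sum_lb^l$ that is feasible for $\lambda$ becomes feasible for $\lambda^{(h)}$ after division by $\max(1,\max_lp^{l,(h)}\cdot b^l)$. This divisor tends to 1, so the limit chain is optimal.

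Consider the correspondence on pairs $(\lambda,y)$ that replaces each item's chain by $C_i(\lambda)$, and each $\lambda^\tau$ by the set of probability vectors maximizing the inner product with $\sum_iy_i^\tau$. It has a compact convex domain, nonempty convex values and a closed graph. By Kakutani's theorem [11] it has a fixed point.

At this point, the largest coordinate of $\sum_iy_i^\tau$ equals $\lambda^\tau\cdot\sum_iy_i^\tau$, which is at most $s_\tau$ by (5). This proves property 1. Property 2 holds because all items optimize over the same menu. Property 3 holds because $z/(1+p^t\cdot z)\in M_t$. ∎

## Appendix B: Proofs

### Proof of Proposition 1

Suppose that $\pi$ is universally envy-free and Pareto optimal. At cutoff 1, neither of the identical items 1 and 2 envies item 3, so $\|Y_3^1\|_1\le2/3$. Hence user 1 sometimes sees item 1 or 2 above item 3. At cutoff 2, (4) gives $g_3(2)\ge10/3>3$. Hence user 2 sometimes sees item 3 above item 1 or 2.

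A Pareto optimal point of a polytope maximizes a linear function with positive weights $\beta_i$ [10]. Since $e(1)>e(2)>e(3)$, every ranking used for user $u$ must sort the items by $\beta_ir(u,i)$. Therefore

$$\max(\beta_1,\beta_2)\ge3\beta_3>2\beta_3\ge\min(\beta_1,\beta_2).$$

The identical item with the smaller weight is then never ranked first, contradicting (4). ∎

### Layered markets

Theorems 2 and 6 use a market with $T$ levels, $Q$ item types and an integer $N\ge2$. Put $K_s=N^{2s}$ and $n=QK_T$. For each level $s\in[T]$, partition the items into groups containing $K_s$ items of each type, so that each partition refines the next. Each group has its own user. An item $i$ in a level-$s$ group has relevance $a_{is}N^s$ to that user, where $a_{is}$ depends only on $s$ and the type of $i$. All other relevances are zero.

We use unnormalized examination functions $e(k)=\sum_\tau b_\tau N^{-\tau}\,\mathbb I\{k\le K_\tau\}$. Let $f^\tau_{is}$ be $N^{s-\tau}$ times the probability that $i$ is in the top $K_\tau$ of its level-$s$ user. Then

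$$\mathit{Imp}_i^e=\sum_{s,\tau}a_{is}b_\tau f_{is}^\tau .$$

We use three facts.

- **(F1)** Over any group of level at least $s$, the average of $f^s_{is}$ is at most $1/Q$. Indeed, a level-$s$ user has $K_s$ such positions for $QK_s$ items.
- **(F2)** For $\tau\ne s$, the average of $f^\tau_{is}$ over any one type in a group of level at least $s$ is at most $1/N$. For $s<\tau$ this holds item by item. For $s>\tau$ the average is at most $N^{s-\tau}K_\tau/K_s=N^{\tau-s}$.
- **(F3)** If every level-$s$ user ranks its group's items of a given type first, each of those items has impact at least $a_{is}b_s$.

### Proof of Theorem 2

Take $Q=T\ge2$, $N=2T^3$ and $b_\tau=1$. Let $a_{is}=T$ if $i$ has type $s$, and $a_{is}=1$ otherwise. Let $\pi'$ rank type $s$ first at level $s$. By (F3), it gives every item impact at least $T$. We show that a universally envy-free policy gives every item at most 164.

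Fix $\tau$ and omit it from $f^\tau_{is}$. Put $h_i:=g_i(K_\tau)/N^\tau=\sum_sa_{is}f_{is}$. Envy-freeness at cutoff $K_\tau$ gives

$$h_i\ge a_{is}f_{js}\quad\text{whenever $i$ and $j$ share a level-$s$ group.} \tag{6}$$

Let $c_\tau=\max_if_{i\tau}$, and let $c_s=T\max_if_{is}$ for $s>\tau$. Fix $s\ge\tau$, put $C=\sum_{l>s}c_l$, and let $\mathcal G$ be the level-$s$ group of an item attaining $c_s$. Let $x_i$ be the largest $f_{j\tau}$ in the level-$\tau$ group of $i$, and let $\bar x$ be the average of $x_i$ over $\mathcal G$. This is also its average over any one type in $\mathcal G$.

Write $h_i=a_{i\tau}f_{i\tau}+L_i+R_i$, where $L_i$ collects the levels $l\le s$ other than $\tau$, and $R_i$ collects the levels $l>s$. By (F2), the average of $L_i$ over each type in $\mathcal G$ is at most $T^2/N=1/(2T)$. Also $R_i\le\sum_{l>s}a_{il}c_l/T$. This bound equals $C/T$ for type $s$, and its average over $\mathcal G$ is at most $2C/T$.

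If $s>\tau$, every type-$s$ item in $\mathcal G$ has $c_s\le h_i\le x_i+L_i+R_i$ by (6). Averaging gives

$$c_s\le\bar x+\frac1{2T}+\frac CT .$$

This also holds for $s=\tau$, where $c_s=\bar x$. Next, (6) gives $a_{i\tau}x_i\le h_i$, so $x_i\le f_{i\tau}+L_i+R_i$ for every item. Averaging over $\mathcal G$ and using (F1),

$$\bar x\le\frac1T+\frac1{2T}+\frac{2C}T .$$

Together these yield $c_s\le(2+3\sum_{l>s}c_l)/T$. By downward induction on $s$,

$$c_s\le\frac2T\Big(1+\frac3T\Big)^{T-s}<\frac{41}T.$$

Thus $f^\tau_{i\tau}\le41/T$, and $f^\tau_{is}\le41/T^2$ for $s>\tau$. The latter bound also holds for $s<\tau$, where $f^\tau_{is}\le1/N$. Hence $\sum_\tau f^\tau_{is}\le82/T$ for all $i$ and $s$. Since $\sum_sa_{is}<2T$, every impact is at most 164. Finally, $n=T(2T^3)^{2T}$ gives $T=\Theta(\log n/\log\log n)$. ∎

### Proof of Theorem 3

**Feasibility.** Take the chains of Lemma A.2, shrink them, and share the remainder equally:

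$$Z_i^t:=\tfrac34y_i^t+\tfrac1n\Big(s_t\mathbf 1-\tfrac34\sum_jy_j^t\Big).$$

Each coordinate of the bracket lies in $[s_t/4,s_t]$, so the bracket is nonnegative and nondecreasing in $t$. Hence $0\le Z_i^0\le\dots\le Z_i^T=\mathbf 1$ and $\sum_iZ_i^t=s_t\mathbf 1$. The bracket does not depend on $i$, so $r_i\cdot Z_i^t\ge r_i\cdot Z_j^t$.

Write each $k\in[n]$ as $k=(1-\theta)s_t+\theta s_{t+1}=(1+3\theta)s_t$ with $\theta\in[0,1]$. Set $Y_i^k=(1-\theta)Z_i^t+\theta Z_i^{t+1}$. Then (1) and (3) hold.

Let $z\in[0,1]^m$. Take square roots in property 3 at $t$ and $t+1$, and add the two inequalities with weights $1-\theta$ and $4\theta$. The Cauchy–Schwarz inequality gives

$$(1+3\theta)^2\,r_i\cdot z\le\big((1-\theta)\,r_i\cdot y_i^t+\theta\, r_i\cdot y_i^{t+1}\big)\,(1+15\theta+\tilde p\cdot z),$$

where $\tilde p=(1-\theta)p^t+16\theta p^{t+1}$. The first factor on the right is at most $\frac43g_i(k)$. We also have $\|\tilde p\|_1\le(1+3\theta)4n/s_t$ and $1+15\theta\le2(1+3\theta)^2$. Set

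$$\beta_{ik}=\frac9{8g_i(k)},\qquad P^k=\frac{3\tilde p}{2(1+3\theta)^2},\qquad\Gamma_i^k=(\beta_{ik}r_i-P^k)_+ .$$

Then $\|P^k\|_1\le6n/k$, and $\beta_{ik}\,r_i\cdot z\le3+P^k\cdot z$ for all $z\in[0,1]^m$. Taking $z$ to be the indicator of the support of $\Gamma_i^k$ gives $\|\Gamma_i^k\|_1\le3$. The last line of (LP) holds because $(2a-g)/a^2\le1/g$ for all $a,g>0$. So (LP) is feasible, and it has polynomial size.

**Top-$K$ cutoffs.** Now take any solution $\pi$ of (LP). It is universally envy-free by (3). By (4), $g=g_i(k)$ lies in $[\mathit{Merit}_i/n,\mathit{Merit}_i]$, so some $a\in A_i$ has $a\le g\le4a/3$. For this $a$,

$$g(2a-g)/a^2=1-(g/a-1)^2\ge8/9.$$

Hence $\beta_{ik}\ge1/g_i(k)$, and so

$$r_i\le g_i(k)\,(P^k+\Gamma_i^k)\qquad\text{for all }i,k. \tag{7}$$

If $\pi'$ has prefix vectors $Y'$, then (7) gives

$$\sum_i\frac{r_i\cdot Y_i'^K}{g_i(K)}\le K\|P^K\|_1+3n\le9n.$$

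**General examination functions.** Write $\Lambda=\Lambda(e)$, $D_j=D_j(\Lambda)$ and $\kappa_{J+1}=K$. Partition $(0,K]$ into $I_0=(0,\kappa_1]$ and $I_j=(\kappa_j,\kappa_{j+1}]$ for $1\le j\le J$. For a policy $\pi'$ with matrices $X'$, define

$$z_i^j(u):=\frac1{\bar e(\kappa_j)}\int_{I_j}e(\lceil x\rceil)\,X'_{u,i,\lceil x\rceil}\,dx .$$

On $I_j$ we have $e(\lceil x\rceil)\le\bar e(\kappa_j)$, where for $j=0$ we use $\bar e(\kappa_0)=1$. The total exposure of $I_j$ is at most $2^{j+1}$. Therefore

$$\sum_jz_i^j\le\mathbf 1,\qquad\sum_iz_i^j\le2\kappa_j\mathbf 1,\qquad \mathit{Imp}_i^e(\pi')=\Lambda\sum_j\bar e(D_j)\,r_i\cdot z_i^j . \tag{8}$$

Let $h_{jk}=\min(1,k/D_j)$, so that $\sum_kw_kh_{jk}=\bar e(D_j)$. Let $U_i=\sum_kw_kg_i(k)$ be the impact under $\pi$. By (7), for every $k$,

$$\sqrt{r_i\cdot z_i^j}\le\sqrt{g_i(k)\,P^k\cdot z_i^j}+\sqrt{g_i(k)\,\Gamma_i^k\cdot z_i^j}.$$

Multiply by $w_kh_{jk}$, sum over $k$, and apply Cauchy–Schwarz to each term:

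$$\bar e(D_j)\sqrt{r_i\cdot z_i^j}\le\sqrt{U_i\sum_kw_kh_{jk}^2\,P^k\cdot z_i^j}+\sqrt{\bar e(D_j)\sum_kw_kg_i(k)\,\Gamma_i^k\cdot z_i^j}.$$

Squaring and dividing by $\bar e(D_j)U_i$ gives

$$\frac{\bar e(D_j)\,r_i\cdot z_i^j}{U_i}\le\frac2{\bar e(D_j)}\sum_kw_kh_{jk}^2\,P^k\cdot z_i^j+\frac2{U_i}\sum_kw_kg_i(k)\,\Gamma_i^k\cdot z_i^j .$$

By (8), the second term sums over $j$ to at most 6. Also by (8),

$$h_{jk}\cdot\frac1n\sum_iP^k\cdot z_i^j\le\frac k{D_j}\cdot\frac{12\kappa_j}k=\frac{12\kappa_j}{D_j}.$$

So the first term averages over $i$ to at most $24\kappa_j/D_j$. Altogether,

$$\frac1n\sum_i\frac{\mathit{Imp}_i^e(\pi')}{U_i}\le\Lambda\,(24S(\Lambda)+6)\le30\Lambda .\qquad∎$$

### Proof of Theorem 4

Every loss is at least 1, so assume $\Lambda=\Lambda(e)>1$. Then $S(\Lambda)=1$ by continuity. Write $D_j=D_j(\Lambda)$, and let $m_j$ be the power of two in $[D_j,2D_j)$. Both sequences are nondecreasing in $j$.

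Take $m\ge2K$ users, with $m$ divisible by $m_J$. For each $j$, cut the users into consecutive blocks of size $m_j$. For each such block, create $\lceil\kappa_j\rceil$ items of *class $j$*, with relevance 1 on the block and 0 elsewhere. Class $j$ then has $n_j=\lceil\kappa_j\rceil m/m_j$ items. Put $Q_j=\sum_{l\ge j}n_l/m$. We have $Q_0\ge S(\Lambda)/2=1/2$, so $n=Q_0m\ge K$.

**A good policy.** Identify position $k$ with the interval $(k-1,k]$, and put $\kappa_{-1}=0$. For each user, divide $(\kappa_{j-1},\kappa_j]$ equally among the $\lceil\kappa_j\rceil$ relevant items of class $j$. This gives a doubly substochastic matrix, which we complete to a doubly stochastic one. The interval carries exposure at least $2^{j-1}$, so every class-$j$ item has impact at least

$$m_j2^{j-1}/\lceil\kappa_j\rceil\ge m_j\bar e(\kappa_j)/4 .$$

**Universally envy-free policies.** Let $x_j(k)$ be the average of $g_i(k)$ over class $j$. If the block of item $i$ lies inside the block of item $i'$, then

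$$g_{i'}(k)\ge r_{i'}\cdot Y_i^k\ge g_i(k).$$

Averaging over such pairs shows that $x_j(k)$ is nondecreasing in $j$. We also have $\sum_jn_jx_j(k)\le mk$ and $x_j(k)\le m_j$. Hence

$$x_j(k)\le\min(k/Q_j,\ m_j)\le\min(k,\ Q_0m_j)/Q_j .$$

By (2), the average impact in class $j$ is at most

$$\frac{E(Q_0m_j)}{Q_j}=\frac{Q_0}{Q_j}\,m_j\,\bar e(Q_0m_j)\le\frac{Q_0}{Q_j}\cdot\frac{2m_j\bar e(\kappa_j)}\Lambda ,$$

because $\bar e(Q_0m_j)\le\bar e(D_j/2)\le2\bar e(D_j)$. Applying AM–GM within each class,

$$\ln\mathit{Loss}_e\ge\ln\frac\Lambda8+\sum_j\frac{n_j}n\ln\frac{Q_j}{Q_0}.$$

The sum is an upper Riemann sum for $\int_0^1\ln x\,dx=-1$. Since $8\exp(1)<22$, the theorem follows. ∎

### Proof of Proposition 5

The definition of $D_j=D_j(G)$ gives

$$\frac{\kappa_j}{D_j}=\frac1G\cdot\frac{2^j}{E(D_j)}\le\frac1G . \tag{9}$$

In particular, $\Lambda\le J+1$. We also use $\sum_j2^j\le2E(K)$ and $\kappa_j\ge2^j$.

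*Top-$K$.* Here $D_j=GK$, so $S(G)\le2/G$.

*Geometric.* Let $R=E(K)\le\min(K,1/(1-\gamma))$. Bernoulli's inequality gives $e(\lceil y\rceil)\ge1-(1-\gamma)y$ on $(0,R]$, so $\bar e(R)\ge1/2$. For $G=4$ it follows that $D_j\ge R$ and $E(D_j)\ge R/2$. By (9), $S(4)\le1$.

*DCG.* For $x\in[1,K]$ we have

$$x/\log_2(x+2)\le E(x)\le\sqrt x+x/\log_2(\sqrt x+1).$$

So $1\le\bar e(x)\log_2(x+2)\le C$ for an absolute constant $C$. With $x_j=\min(\kappa_j^2,K)$, this gives $\bar e(x_j)\ge\bar e(\kappa_j)/(2C)$. For $G\ge2C$ we therefore have $D_j\ge x_j$, and so

$$2^j/E(D_j)\le2C/\kappa_j+2^j/E(K).$$

By (9), $\Lambda\le4C+2$.

*Inverse rank.* Here $J=\Theta(\log\log K)$, which gives the upper bound. For the lower bound take $G=J/5$, and note that $E(2G\kappa_j)\le2^j+\ln(2G)$. Thus $D_j\le2G\kappa_j$ whenever $2^j\ge\ln(2G)$. For large $J$ this holds for at least $J/2$ indices, so $S(G)\ge5/4$.

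*Power law.* Here $J=\Theta(\log K)$. We have $\bar e(x)=\Theta(x^{-\gamma})$ on $[1,K]$ and $\bar e(x)=O(x^{-\gamma})$ beyond $K$. So every term of $S(G)$ is $\Omega(G^{-1/\gamma})$, and those with $D_j\le K$ are $O(G^{-1/\gamma})$. The remaining terms sum to at most $2/G$ by (9). Hence $\Lambda=\Theta(J^\gamma)$.

*Worst case.* For $G>1$, group the indices $j$ by the window $[G^l,G^{l+1})$ that contains $\kappa_j$. If $j^*$ is the last index in the window of $j$, then $D_j\ge G\kappa_j\ge\kappa_{j^*}$, so $E(D_j)\ge2^{j^*}$. By (9), each window contributes at most $2/G$. Thus

$$S(G)\le\frac2G\Big(1+\frac{\log K}{\log G}\Big),$$

which gives $\Lambda\le(2+o(1))\log K/\log\log K$. Conversely, the function in the proof of Theorem 2 has length $(2T^3)^{2T}$, and Theorem 3 shows that it has $30\Lambda\ge T/164$. Take the largest $T$ for which this length is at most $K$. ∎

### Proof of Theorem 6

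Let $L=2^d$. We use a layered market whose $Q=L^d$ types are the points $\theta\in\{0,\dots,L-1\}^d$. Its $T=2^dQ$ levels are labeled by the points $v_1,\dots,v_T$ of $\{0,\dots,2L-1\}^d$. There is one examination function $e_\phi$ for each $\phi\in\{0,\dots,L-1\}^d$. For an item $i$ of type $\theta$, set

$$a_{is}=4^{v_s\cdot\theta},\qquad b_\tau=4^{v_\tau\cdot\phi}\,2^{-\|v_\tau\|_2^2},\qquad Z_{i\phi}=2^{\|\theta+\phi\|_2^2},\qquad N=T^32^{8dL^2}.$$

Then

$$a_{is}b_s/Z_{i\phi}=2^{-\|v_s-\theta-\phi\|_2^2},\qquad a_{is}b_\tau/Z_{i\phi}\le2^{8dL^2}\ \text{ for all }s,\tau.$$

A policy that knows $\phi$ can rank type $\theta$ first at the level labeled $\theta+\phi$, since these levels are distinct. By (F3), every item then has impact at least $Z_{i\phi}$.

Now fix any policy $\pi$, and average $\mathit{Imp}_i^{e_\phi}(\pi)/Z_{i\phi}$ over $i$ and $\phi$. The numbers $f_{is}^\tau$ do not depend on $\phi$. Since $\sum_{z\in\mathbb Z}2^{-z^2}\le3$, the average of $a_{is}b_s/Z_{i\phi}$ over $\phi$ is at most $3^d/Q$. By (F1), the terms with $s=\tau$ contribute at most $T3^d/Q^2=6^d/Q$. By (F2), the other terms contribute at most $T^22^{8dL^2}/N=1/T\le6^d/Q$.

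Hence for some $\phi$ the average over $i$ is at most $2\cdot6^d/Q$. By AM–GM,

$$\mathit{Loss}_{e_\phi}(\pi)\ge\frac Q{2\cdot6^d}=2^{d^2-O(d)}.$$

Since $n=QN^{2T}$, we have $2^{d^2}\le\log_2n\le2^{d^2+O(d)}$, and the theorem follows. ∎
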